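\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\pen}{\mathsf{pen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{clm}[theorem]{Claim}

\title{Approximating Max-QBF on Bounded Treewidth\\ without Bounding the Alternations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quantified Boolean formulas (QBF) of bounded treewidth can be evaluated in linear time if the number of quantifier blocks is fixed. Every block costs one more exponential, and with unboundedly many blocks the problem is $\mathsf{PSPACE}$-complete. We show that approximation removes the need to bound the prefix. For Max-QBF, where the players fight over the weight of the satisfied clauses, we compute the value up to an additive error of $\eps$ times the total weight in time $f(k,\eps)\,n$. Here $k$ is the primal treewidth, $n$ is the size of the formula, and the prefix is an arbitrary sequence of existential, universal and random quantifiers. The scheme extends to planar and minor-free formulas with bounded clause size. For fixed $k$, our function $f$ is a tower of height polynomial in $1/\eps$. We prove that a tower is necessary: unless $\mathsf{P}=\mathsf{PSPACE}$, height $o(\log(1/\eps))$ is impossible already for one constant value of $k$. In contrast, for every fixed number of existential and universal blocks we obtain a dependence that is double-exponential in $\poly(1/\eps)$ for fixed $k$, and triple-exponential in $\poly(k)$ for fixed $\eps$.
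\end{abstract}

\section{Introduction}

By Courcelle's Theorem~\cite{Courcelle90} and its optimization variant~\cite{ArnborgLS91}, a problem that has a definition in monadic second order logic has a linear time algorithm on inputs of bounded treewidth. Lampis, Mengel and Mitsou~\cite{LampisMM18} observed that for problems beyond $\mathsf{NP}$ it is often better to write a quantified Boolean formula and to run Chen's algorithm~\cite{Chen04} on it. For treewidth $k$ and $\ell$ quantifier blocks, the constant in the runtime is then a tower of $\ell$ exponentials with $O(k)$ on top. Under the Exponential Time Hypothesis this cannot be improved, as was shown for $\ell=2$ in~\cite{LampisM17} and for all $\ell$ by Fichte, Hecher and Pfandler~\cite{FichteHP20}.

This approach has two limits, which it shares with Courcelle's Theorem. First, the number of alternations must be small. Without a bound on it, QBF is $\mathsf{PSPACE}$-complete on formulas of constant treewidth~\cite{AtseriasO14}, so games and planning problems with many rounds are out of reach. Second, the players cannot compete over a quantity. The authors of~\cite{LampisMM18} name the compendium~\cite{SchaeferU02} as the place to look for further applications, and it contains min-max problems such as MinMax-SAT~\cite{KoL95} in which they do. The natural target for such problems is \emph{Max-QBF}: the variables are set in the order of the prefix, the existential player maximizes the weight of the satisfied clauses, and the universal player minimizes it.

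Solving Max-QBF exactly is $\mathsf{PSPACE}$-hard on bounded treewidth, because it contains QBF. Approximating it on general formulas is $\mathsf{PSPACE}$-hard as well, by the theorem of Condon, Feigenbaum, Lund and Shor on probabilistically checkable debates~\cite{CondonFLS95}. This paper is about the remaining case. Is alternation still an obstacle on bounded treewidth when a small fraction of the clauses may be neglected?

If every variable occurs in few clauses, the answer is easy. Deleting a small fraction of the clauses then leaves components of constant size, and the value is the sum of their values. The difficulty lies in variables of high degree, which cannot be deleted. One such variable can be shared by many small games whose moves are interleaved in an arbitrary order, and its owner reacts to all of them at once. The usual remedy, Baker's technique~\cite{Baker94}, ends with an exact algorithm for bounded treewidth, and that is just what we do not have.

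\paragraph{Our Contributions.}
We approximate the value of a formula of primal treewidth $k$, size $n$ and total weight $W$ up to an additive error $\eps W$, using $f(k,\eps)\,n$ arithmetic operations (Theorem~\ref{thm:main}). The prefix is arbitrary and may contain random quantifiers, so stochastic Max-SAT is included. The same type of scheme follows for formulas of bounded clause size whose incidence graph is planar or excludes a fixed minor. If every clause contains a non-universal variable, the guarantee is multiplicative (Corollary~\ref{cor:minor}).

For fixed $k$, the function $f$ is a tower of height $\poly(1/\eps)$. We show that a tower is inherent. There is a constant $k_0$ such that, unless $\mathsf{P}=\mathsf{PSPACE}$, no scheme for treewidth $k_0$ runs in time $f(\eps)\,n^{O(1)}$ with $f$ a tower of height $o(\log(1/\eps))$ (Theorem~\ref{thm:lower}). Under this assumption, Max-QBF on treewidth $k_0$ thus has an efficient approximation scheme, but none with an elementary dependence on $1/\eps$.

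Finally, for prefixes with $\ell$ existential and universal blocks we achieve the same error in time $2^{2^{(\ell k/\eps)^{O(\ell k)}}}n$ (Theorem~\ref{thm:bounded}). So the tower in the treewidth, which for exact evaluation has height $\ell$, stops growing at height three.

\paragraph{Earlier Work.}
The approximability of quantified and stochastic constraint problems is studied in~\cite{CondonFLS95,CondonFLS97,HuntMS01}. Approximation schemes for $\mathsf{PSPACE}$-hard planar problems appear in~\cite{MaratheHSR98}, where the hardness is due to a succinct input and not to alternation. For treewidth, the closest result is the approximate version of Courcelle's Theorem by Dreier, Ganian and Hamm~\cite{DreierGH23}. It supports hard constraints, which we do not, but weights may only refer to the two outermost quantifier levels. We know of no earlier scheme that allows both unbounded degree and unbounded alternation. The sources of individual techniques are given where we use them.

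\section{Preliminaries}

We write $\exp_0(x)=x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$ and $\tow(h)=\exp_h(1)$, and $\log^* n$ is the least $h$ with $\tow(h)\ge n$. Throughout, $0<\eps\le 1/2$ and $k\ge1$. In runtime bounds, an arithmetic operation or a comparison counts as one step. For fixed parameters, all numbers that occur have polynomial length.

\subsection{Treewidth and treedepth}

A \emph{tree decomposition} of a graph assigns a bag of vertices to every node of a tree so that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least $k$ for which bags of size $k+1$ suffice. An \emph{elimination forest} is a rooted forest on the vertices of the graph in which the ends of every edge are ancestor and descendant. Its \emph{depth} is the largest number of vertices on a path from a root to a leaf. The least possible depth is the \emph{treedepth}.

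\subsection{Weighted formulas}

A \emph{formula} $\Phi$ has a prefix $Q_1x_1\ldots Q_nx_n$ of Boolean variables with $Q_i\in\{\exists,\forall,\mathsf{R}\}$, and a set of \emph{constraints}. A constraint $e$ consists of a nonempty set $\var(e)$ of variables, a rational weight $w_e>0$ and a table $f_e\colon\{0,1\}^{\var(e)}\to[0,1]$ of rationals. Its \emph{arity} is $|\var(e)|$. Clauses are a special case. We denote the total weight by $W(\Phi)$, or just $W$, and the number of variables and constraints by $|\Phi|$. Variables that occur in no constraint are dropped or added freely.

In the \emph{primal graph}, two variables are adjacent if they share a constraint. The \emph{incidence graph} joins every constraint to its variables. The treewidth, treedepth and elimination forests of a formula are those of its primal graph.

\subsection{From treewidth to treedepth}

Dvo\v{r}\'ak and Sereni~\cite{DvorakS20} proved that a graph of bounded treewidth has bounded treedepth after a light set of vertices is removed. We need the following algorithmic form, and repeat their argument in Appendix~\ref{app:depth}.

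\begin{proposition}\label{prop:depth}
There is an algorithm that, given $\eps$ and a formula $\Phi$ of treewidth $k$, in time $2^{O(k^3)}|\Phi|$ deletes constraints of total weight at most $\eps W/2$ and computes an elimination forest of depth $(k/\eps)^{O(k)}$ for the remaining formula.
\end{proposition}

By adding an unused variable as a root, we may assume that the forest is a tree. We denote its depth by $D$. The variables of a constraint lie on one branch of this tree. For a node $v$, let $\Phi_v$ be the set of constraints whose deepest variable is $v$ or a descendant of $v$, and let $W_v$ be their total weight. Then
\begin{equation}\label{eq:sum}
\textstyle\sum_v W_v\le D\,W.
\end{equation}

\section{Max-QBF}

A formula describes a game with perfect information. The variables are set in the order of the prefix: existential ones by the player Max, universal ones by the player Min, and those quantified by $\mathsf{R}$ by fair coins. The \emph{payoff} to Max is $\sum_e w_ef_e$, and $\val(\Phi)$ is the expected payoff under optimal play. If all constraints are clauses and $\mathsf{R}$ does not occur, then the QBF is true if and only if $\val(\Phi)=W$.

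To \emph{$\eps$-approximate} $\Phi$ means to compute a number within $\eps W$ of $\val(\Phi)$. We will often use that changing the payoff of every assignment by at most $\eta$ changes the value by at most $\eta$. In particular, Proposition~\ref{prop:depth} changes it by at most $\eps W/2$.

Our lower bound starts from the following result.

\begin{theorem}[\cite{CondonFLS95}]\label{thm:cfls}
There is a constant $\eps_0>0$ such that, given an unweighted 3CNF formula $\Phi$ with $M$ clauses and quantifiers $\exists$ and $\forall$, it is $\mathsf{PSPACE}$-hard to distinguish $\val(\Phi)=M$ from $\val(\Phi)\le(1-\eps_0)M$.
\end{theorem}

\section{Unbounded Alternation}\label{sec:upper}

We will shrink the formula to constant size, working from the leaves of the elimination tree to the root. The central step replaces many subgames of the same kind by a few heavier ones. Subgames with the same table are not interchangeable, because their moves occur at different places in the prefix. We show that only the coarse distribution of these places matters.

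Let $A$ be a set of variables. A constraint $e$ is a \emph{gadget} of \emph{shape} $(A,Q_1\ldots Q_c,g)$ if the following hold:
\begin{itemize}
\item $\var(e)$ consists of $A$ and of \emph{private} variables $y_1,\ldots,y_c$ that occur in no other constraint,
\item these appear in the prefix in this order, with quantifiers $Q_1,\ldots,Q_c$, and
\item $f_e=g(y_1,\ldots,y_c,A)$.
\end{itemize}
The \emph{schedule} of $e$ is the vector $(t_1,\ldots,t_c)\in\mathbb{N}^c$ of the places of $y_1,\ldots,y_c$ in the prefix. We think of places as points in time.

\begin{lemma}\label{lem:sparsify}
For $c\ge1$ and $0<\eta\le1/2$ there is a number $M\le\exp_3(O(c+1/\eta))$ with the following property. Let $\cP$ be a set of gadgets of a formula $\Phi$ that have the same shape, $c$ private variables each, and total weight $w$. In time $M^{O(1)}|\cP|$ one can discard all but at most $M$ of them and reweight the rest so that the total weight is still $w$ and $\val(\Phi)$ changes by at most $\eta w$.
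\end{lemma}

\begin{proof}
Scale the weights so that $w=1$. Put $\delta_c=\eta2^{-c-1}$ and, for $j=c,\ldots,1$,
\[
\gamma_j=\frac{\delta_j}{8c},\qquad \delta_{j-1}=\frac{\delta_j}{6}\Bigl(\frac{\gamma_j}{3}\Bigr)^{c},\qquad\text{and finally}\qquad \gamma_0=\frac{\eta\,\delta_0^2}{8c}.
\]
Then $4c\gamma_0\le\delta_0\le\delta_{j-1}\le\gamma_j$ for all $j\ge1$. Let $M=1/\gamma_0+(3/\gamma_0)^c$. As $1/\delta_{j-1}\le(24c/\delta_j)^{c+1}$, this is within the stated bound. The at most $1/\gamma_0$ gadgets of weight greater than $\gamma_0$ are kept as they are. From now on, $\cP$ denotes the other gadgets. We view $\cP$ as a measure on $\mathbb{N}^c$ by putting the weight of each gadget on its schedule.

\emph{Grids.} A \emph{box} is a product of $c$ intervals. Consider a measure on $\mathbb{N}^c$ of total mass at most $2$ in which fixing one coordinate always leaves mass at most $\gamma\le1$. Cut every axis greedily into intervals, closing an interval as soon as the slab above it has mass at least $\gamma$. We call the result a \emph{$\gamma$-grid}. It has at most $(3/\gamma)^c$ cells, and every slab has mass at most $2\gamma$. Every box is a disjoint union of cells and of a remainder that is covered by $2c$ slabs.

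\emph{The construction.} Compute a $\gamma_0$-grid for $\cP$, finding each cut by weighted selection in linear time. From every nonempty cell keep one gadget and give it the weight of the whole cell. Call the resulting set $\cP'$ and the resulting formula $\Phi'$. All weights in $\cP'$ are at most $2\gamma_0$. Since $\cP$ and $\cP'$ agree on cells, every box $B$ satisfies
\begin{equation}\label{eq:box}
|\cP(B)-\cP'(B)|\le4c\gamma_0\le\delta_0.
\end{equation}
For the analysis, fix for each $j\ge1$ a $\gamma_j$-grid for $\cP+\cP'$. It exists because fixing one coordinate leaves mass at most $3\gamma_0\le\gamma_j$.

\emph{Coupling the two games.} Let $G_1,G_2$ be the games $\Phi,\Phi'$ in either order. It suffices to show $\val(G_1)\le\val(G_2)+\eta$. Fix an optimal strategy for Max in $G_1$ and one for Min in $G_2$. We go through the prefix of $\Phi$ and play both games at once, supplying the missing opponent in each.

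A variable that is not private to a gadget of $\cP$ gets the same value in both games. This value comes from the strategy of Max, from the strategy of Min, or from one common coin, according to the quantifier.

The private variables of $\cP$ in $\Phi$ and those of $\cP'$ in $\Phi'$ are treated as distinct. The \emph{$j$-class} of a gadget consists of the cell of the $\gamma_j$-grid that contains its schedule, together with the values of its first $j-1$ private variables. If $Q_j=\mathsf{R}$, every $j$-th private variable gets its own coin. Otherwise, the $j$-th private variables are set by a fixed strategy in exactly one of the two games. We call the gadgets of that game \emph{leaders} for $j$ and those of the other game \emph{followers}. Suppose that the $j$-th variable of a follower is due at time $t$. For $b\in\{0,1\}$, let $L_b$ and $F_b$ be the total weights of the leaders and of the followers in its $j$-class whose $j$-th variable was set to $b$ before time $t$. We choose a value $b$ that maximizes $L_b-F_b$.

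All our choices depend only on the past. Hence the expected payoff is at least $\val(G_1)$ in $G_1$ and at most $\val(G_2)$ in $G_2$, and it remains to compare the two payoffs.

Consider a $j$ with $Q_j=\mathsf{R}$ and one of the two games. The \emph{imbalance} of a $j$-class is the weight of its gadgets whose $j$-th variable is $0$ minus the weight of those where it is $1$. The class of a gadget is determined before its coin is tossed. So the expected squares of the imbalances add up to $\sum_e w_e^2\le2\gamma_0$, where $e$ ranges over $\cP$ or $\cP'$. By Markov's inequality, with probability at least $1-4c\gamma_0/\delta_0^2=1-\eta/2$, all imbalances for all such $j$ and both games are at most $\delta_0$ in absolute value. In this case we call the two plays \emph{balanced}.

For $h\in\{0,1\}^j$ and a box $B$, let $\cP(h,B)$ be the weight of the gadgets of $\cP$ with schedule in $B$ whose first $j$ private variables have the values $h$ in the completed play. Define $\cP'(h,B)$ in the same way.

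\begin{clm}\label{clm:track}
In balanced plays, $|\cP(h,B)-\cP'(h,B)|\le\delta_j$ for all $0\le j\le c$, all $h\in\{0,1\}^j$ and all boxes $B$.
\end{clm}

For $j=0$ this is~\eqref{eq:box}. Let $j\ge1$ and consider a $j$-class $(C,h)$. We first show that for $b\in\{0,1\}$
\begin{equation}\label{eq:cell}
|\cP(hb,C)-\cP'(hb,C)|\le3\delta_{j-1}.
\end{equation}
If $Q_j=\mathsf{R}$, the left side is at most $\delta_{j-1}/2+\delta_0$, by induction and because the plays are balanced. Otherwise, note that $C\cap\{t_j<t\}$ is a box for every $t$. By induction, the counters of the class therefore satisfy
\[
|L_0+L_1-F_0-F_1|\le\delta_{j-1}
\]
at all times. Whenever we choose $b$, we thus have $F_b-L_b\le\delta_{j-1}/2$ before the move and $F_b-L_b\le\delta_{j-1}/2+2\gamma_0\le\frac32\delta_{j-1}$ after it. No other move increases $F_b-L_b$, so the latter bound holds at the end for both values of $b$. The displayed inequality then gives $L_b-F_b\le\frac52\delta_{j-1}$, which proves~\eqref{eq:cell}. Now split an arbitrary box $B$ into cells of the $\gamma_j$-grid and a remainder. We get
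\[
|\cP(hb,B)-\cP'(hb,B)|\le(3/\gamma_j)^c\cdot3\delta_{j-1}+4c\gamma_j=\delta_j,
\]
and the claim follows.

The two plays agree on $A$ and on all other constraints. By Claim~\ref{clm:track} for $j=c$ and $B=\mathbb{N}^c$, the payoffs of balanced plays differ by at most $2^c\delta_c=\eta/2$. The payoffs never differ by more than $1$. Hence their expectations differ by at most $\eta$.
\end{proof}

The rule for the followers, which always corrects the largest deficit, is in the spirit of Blackwell's approachability strategies~\cite{Blackwell56}. We now apply the lemma along an elimination tree.

\begin{theorem}\label{thm:treedepth}
There is an algorithm that, given $\eps$ and a formula $\Phi$ with an arbitrary prefix and an elimination tree of depth $D$, $\eps$-approximates $\Phi$ in time $\exp_{O(D)}(1/\eps)\,|\Phi|$.
\end{theorem}

\begin{proof}
Let $\eta=1/\lceil2D/\eps\rceil$. We process the nodes $v$ with $W_v>0$ from the leaves upwards and maintain the following invariant. After a node $v$ of height $h$ has been processed, $\Phi_v$ has been replaced by a single gadget $e_v$ of weight $W_v$. Its set $A$ consists of the proper ancestors of $v$, it has at most $c_h$ private variables, and its table contains only multiples of $\eta$. Here $c_0=1$, and $c_h$ is bounded below.

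To process $v$, group the gadgets of its children by shape. With $c=c_{h-1}$, there are at most $c\,3^c(1/\eta+1)^{2^{c+D}}$ shapes. Apply Lemma~\ref{lem:sparsify} to one group after the other. Then replace the surviving gadgets and the constraints whose deepest variable is $v$ by one constraint $e_v$ of weight $W_v$. Its table is the weighted average of their tables, rounded to multiples of $\eta$. The variable $v$ now occurs only in $e_v$, so it is private.

Sparsifying and rounding each change the value by at most $\eta W_v$. By~\eqref{eq:sum}, the total error is at most $2\eta DW\le\eps W$. The bounds on the number of shapes and on $M$ give $c_h\le\exp_{O(1)}(c_{h-1}+D/\eps)$, so all $c_h$ are at most $\exp_{O(D)}(1/\eps)$. A bound of the same form holds for the time spent per node and per constraint. At the root a single constraint is left, and we evaluate its game by exhaustive search.
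\end{proof}

Proposition~\ref{prop:depth}, followed by Theorem~\ref{thm:treedepth} with error $\eps/2$, gives our main upper bound.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\eps$ and a formula $\Phi$ of primal treewidth $k$ with an arbitrary prefix over $\{\exists,\forall,\mathsf{R}\}$, computes $\val(\Phi)$ up to an additive error $\eps W$ in time $\tow\bigl((k/\eps)^{O(k)}\bigr)\,|\Phi|$.
\end{theorem}

\begin{corollary}\label{cor:minor}
Fix a number $d$ and a graph $J$. Formulas of arity at most $d$ whose incidence graph has no minor $J$ can be $\eps$-approximated in time $f(\eps)\,|\Phi|^{O(1)}$ for a computable function $f$. If the incidence graph is planar, time $f(\eps)\,|\Phi|$ suffices. Here and in Theorem~\ref{thm:main}, if every constraint is a clause that contains a non-universal variable, the error can be made at most $\eps\,\val(\Phi)$.
\end{corollary}

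\begin{proof}
For every $a\ge2$, the vertices of a graph without minor $J$ can be partitioned in polynomial time into $a$ classes such that removing any one class leaves treewidth $O(a)$~\cite{DemaineHK05}. For planar graphs, breadth-first search does this in linear time~\cite{Baker94}. Take $a=\lceil2(d+1)/\eps\rceil$. A constraint and its variables touch at most $d+1$ classes, so for some class the constraints touching it weigh at most $\eps W/2$. Delete these. The remaining incidence graph has treewidth $O(a)$. Replacing each constraint in a bag by its variables shows that the primal treewidth is $O(da)$, and we apply Theorem~\ref{thm:main} with error $\eps/2$.

For the last statement, let Max play uniformly at random. Every clause is then satisfied with probability at least $1/2$, so $\val(\Phi)\ge W/2$.
\end{proof}

\section{A Non-Elementary Lower Bound}\label{sec:lower}

We now show that the tower in Theorem~\ref{thm:main} cannot be avoided. As in the exact lower bound of~\cite{FichteHP20}, we repeatedly reduce the width to about its logarithm by making copies of variables and checking that they agree. The new requirement is that a step may multiply the total weight only by a constant. It is therefore not enough to catch one inconsistent copy. All of them must be caught at the same time, through few shared variables.

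\subsection{Auditing many copies at once}

We use two standard tools.
\begin{itemize}
\item \textbf{Codes}~\cite{Spielman96}. There are a constant $0<\rho<1/2$ and, for every message length, a binary code of linear length with polynomial time encoding and decoding. The decoder returns a message for every word, and it corrects errors in up to a fraction $\rho$ of the positions.
\item \textbf{PCPs of proximity}~\cite{BenSassonGHSV06,Dinur07}. For every $\delta>0$ there are $\gamma_1>0$ and a polynomial time algorithm that turns a circuit into a 3CNF formula on the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in more than a fraction $\delta$ of the positions, then each of its extensions violates at least a fraction $\gamma_1$ of the clauses.
\end{itemize}

An \emph{audit} $\tau$ is given by an index $i_\tau\in\{0,1\}^m$ and a variable $a_\tau$. One should think of $a_\tau$ as a copy of variable number $i_\tau$. The next lemma provides a game between a \emph{prover} and a \emph{challenger} that is played after all $a_\tau$ have been set.

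\begin{lemma}\label{lem:audit}
There are a constant $\gamma>0$ and a polynomial time algorithm that, given $m\ge1$ and a family of audits, constructs
\begin{itemize}
\item pairwise disjoint sets of $\poly(m)$ new variables: a \emph{hub} $U$ and a set $Z_\tau$ for each $\tau$,
\item an order of the new variables and an owner, prover or challenger, for each of them,
\item for each $\tau$, a set $\Gamma_\tau$ of $\poly(m)$ clauses of size at most $3$ on $\{a_\tau\}\cup Z_\tau\cup U$, with total weight $1$.
\end{itemize}
Writing $\viol_\tau$ for the weight of the violated clauses of $\Gamma_\tau$, the following hold.
\begin{itemize}
\item[a)] If audits with equal indices have equal values $a_\tau$, then the prover can force $\viol_\tau=0$ for all $\tau$.
\item[b)] The challenger has a randomized strategy that achieves, against every strategy of the prover, $\E[\viol_\tau+\viol_{\tau'}]\ge\gamma$ for all $\tau,\tau'$ with $i_\tau=i_{\tau'}$ and $a_\tau\ne a_{\tau'}$.
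\end{itemize}
\end{lemma}

The idea is that of the sum-check protocol~\cite{LundFKN92}. In $m$ stages, a claim about one entry of a table is turned into a claim about a random linear combination of all entries. This last claim is the same in all audits and fits into the hub. However, the prover could cheat in one stage at a cost of only about $1/m$. We therefore run all stages in every round, so that any $m+1$ honest rounds expose a lie. That the prover restates the history in encoded form, and that a few spoiled rounds must be harmless, are ideas from~\cite{CondonFLS95,CondonFLS97}.

\begin{proof}
Let $T=2m$, and let $\F$ be a prime field with $2mT\le|\F|\le4mT$.

\emph{Queries and answers.} A \emph{query of length $t$} is a sequence $(r_1,\ldots,r_t)$ in which $r_u$ assigns an element $r_u(v,b)\in\F$ to all $0\le v<u$ and $b\in\{0,1\}$. An \emph{answer of length $t$} is an array of elements $\alpha(u,j,b)\in\F$ with $0\le u\le t$, $1\le j\le m$ and $b\in\{0,1\}$. We call $u$ the row and $j$ the column. A prefix of an answer consists of its first rows. Given an audit $(i,a)$, a query and an answer of the same length $t$, put $\sigma(u,0)=a$ and
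\[
\sigma(u,j)=\sum_{v<u}\ \sum_{b\in\{0,1\}}r_u(v,b)\,\alpha(v,j,b)\qquad(1\le j\le m).
\]
The answer is \emph{valid} if $\alpha(u,j,i_j)=\sigma(u,j-1)$ for all $u$ and $j$, where $i_j$ is the $j$-th bit of $i$. Its \emph{digest} is $(\sigma(1,m),\ldots,\sigma(t,m))$.

\emph{The game.} The new variables come in \emph{blocks} of a common length $\lambda=\poly(m)$. A block is decoded to an object of the type given below. Short messages are padded, and malformed messages are read as the all-zero object. The order of play is as follows.
\begin{itemize}
\item For $t=1,\ldots,T$: in all audits, the challenger writes a block $X_t$ for a query of length $t$. Then, in all audits, the prover writes a block $A_t$ for an answer of length $t$.
\item The challenger writes one block $X$ for a query of length $T$. Then the prover writes one block $Y$ for a vector in $\F^T$. These two blocks form the hub.
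\item In every audit, the prover writes a block $L$ for a \emph{log} $(q_1,\alpha_1,\ldots,q_T,\alpha_T)$, where $q_t$ is a query and $\alpha_t$ an answer of length $t$. Last, the prover sets the auxiliary variables introduced below.
\end{itemize}
We use the name of a block also for the object it decodes to. Round $t$ is \emph{correct} in an audit if the following conditions hold:
\begin{enumerate}
\item $q_t=X_t$ and $\alpha_t=A_t$;
\item every $\alpha_u$ is a valid answer to $q_u$;
\item whenever $q_u$ is a prefix of $q_v$, also $\alpha_u$ is a prefix of $\alpha_v$;
\item whenever $q_u$ is a prefix of $X$, the digest of $\alpha_u$ is a prefix of $Y$.
\end{enumerate}
For every audit and every $t$, take a circuit with $6\lambda$ inputs: the blocks $X_t,A_t,X,Y,L$ and $\lambda$ further bits. It accepts if the further bits are all equal, $A_t$, $Y$ and $L$ are codewords, and round $t$ is correct when $a$ is the common value of the further bits. Apply the PCP of proximity with $\delta=\rho/6$, substitute $a_\tau$ for the further bits, and distribute weight $1/T$ evenly over the clauses. The union of these clause sets over all $t$ is $\Gamma_\tau$.

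Suppose that $X_t$ and $X$ are codewords and that the input of the circuit is within distance $\rho\lambda$ of an accepted input. Then both inputs have the same bit $a$ and decode to the same objects, so round $t$ is correct. Consequently, as long as the challenger writes codewords, every incorrect round contributes at least $\gamma_1/T$ to $\viol_\tau$.

\emph{Proof of a).} Choose $z\colon\{0,1\}^m\to\{0,1\}$ with $a_\tau=z(i_\tau)$ for all $\tau$. For a query $(r_1,\ldots,r_t)$, define tables $z_{u,j}\colon\{0,1\}^{m-j}\to\F$ for $0\le u\le t$ by $z_{u,0}=z$ and
\[
z_{u,j}(y)=\sum_{v<u}\ \sum_{b\in\{0,1\}}r_u(v,b)\,z_{v,j-1}(by).
\]
In an audit with index $i$, the prover answers this query by $\alpha(u,j,b)=z_{u,j-1}(b\,i_{j+1}\ldots i_m)$. Then $\sigma(u,j)=z_{u,j}(i_{j+1}\ldots i_m)$ for all $0\le j\le m$. So the answer is valid, and its digest $(z_{1,m},\ldots,z_{t,m})$ does not depend on $i$. The prover writes as $Y$ the digest for the query $X$, logs every round truthfully and uses only codewords. The tables $z_{u,j}$ depend only on $r_1,\ldots,r_u$, so conditions 3 and 4 hold whatever the challenger writes. All circuits accept, and the prover can satisfy all clauses.

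\emph{Proof of b).} The challenger draws $(r_1,\ldots,r_T)$ uniformly at random. She writes the codeword of $(r_1,\ldots,r_t)$ as $X_t$ in all audits, and that of the whole sequence as $X$. Fix a strategy of the prover and two audits with the same index $i$ and values $a\ne a'$. We mark the objects of the second audit by a prime.

For $t<T$, call $(t,j)$ a \emph{collision} if $A_t$ and $A'_t$ differ in column $j$, but
\[
\sum_{v\le t}\ \sum_{b\in\{0,1\}}r_{t+1}(v,b)\,\bigl(A_t(v,j,b)-A'_t(v,j,b)\bigr)=0 .
\]
Both answers are written before $r_{t+1}$ is shown in any audit, so this has probability at most $1/|\F|$. Thus with probability at least $1/2$ there is no collision. We claim that in this case at most $m$ rounds are correct in both audits.

Suppose that rounds $t_1<\cdots<t_{m+1}$ are. By conditions 1 to 3, the answers $A_{t_1},\ldots,A_{t_{m+1}}$ are valid for the true queries and each is a prefix of the next. The same holds in the second audit. The answers in round $t_1$ differ in column $1$, because their entries at $(0,1,i_1)$ are $a$ and $a'$. Assume that the answers in round $t_j$ differ in column $j$, where $j\le m$, and let $u=t_j+1\le t_{j+1}$. As $(t_j,j)$ is not a collision, the answers in round $t_{j+1}$ have $\sigma(u,j)\ne\sigma'(u,j)$. If $j<m$, validity shows that they differ in column $j+1$, and we continue. If $j=m$, their digests differ. But by condition 4 both digests are the prefix of $Y$ of length $t_{m+1}$, a contradiction.

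So with probability at least $1/2$, at least $T/2$ rounds are incorrect in one of the two audits. This proves b) with $\gamma=\gamma_1/4$.
\end{proof}

\subsection{Shrinking the width}

Call a formula \emph{simple} if it uses only the quantifiers $\exists$ and $\forall$ and all its constraints are $\{0,1\}$-valued of arity at most $3$. Given a partition of the variables, the \emph{quotient graph} has the parts as vertices and joins two parts if some constraint meets both. The partition is an \emph{$(s,h)$-layout} if all parts have size at most $s$, every constraint meets at most two parts, and the quotient graph has treewidth at most $2$ and treedepth at most $h$. A formula with such a layout has treewidth less than $3s$ and treedepth at most $sh$.

\begin{lemma}\label{lem:shrink}
There are constants $c$ and $C$ and a polynomial time algorithm that, given a simple formula $\Phi$ with an $(s,h)$-layout where $s\ge4$, computes a simple formula $\Phi'$ with a $((\log s)^c,h+1)$-layout and a number $\kappa$ such that
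\[
\val(\Phi')=\val(\Phi)+\kappa\qquad\text{and}\qquad W(\Phi)\le W(\Phi')\le C\,W(\Phi).
\]
The number of constraints grows by a factor of at most $(\log s)^c$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log s\rceil$, and give the variables within each part distinct indices in $\{0,1\}^m$. Replace every variable $x$ by copies $x_e$, one for each constraint $e$ that contains $x$. The copies have the quantifier of $x$ and stand consecutively at its place in the prefix. The constraint $e$ now uses its own copies.

Every copy $x_e$ defines an audit whose index is that of $x$. For every part $B$ and each of the two players, apply Lemma~\ref{lem:audit} to the audits of that player's variables in $B$, with that player as the prover. Append the variables of these games to the prefix, one game after the other. Let $K=2/\gamma$. If $x$ is existential, add the clauses of the audit of $x_e$ with their weights multiplied by $Kw_e$. If $x$ is universal, add the negations of these clauses with the same weights. This completes $\Phi'$, and $W(\Phi')\le(1+3K)W(\Phi)$.

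\emph{The layout.} For each old part $B$, its two hubs form a new part. For each old constraint $e$, its copies and the sets $Z_\tau$ of their audits form another. All new parts have size $\poly(m)$, each old constraint gives rise to $\poly(m)$ new ones, and every new constraint meets at most two parts. The new quotient graph is a subgraph of the graph obtained from the old one by adding, for each $e$, a vertex adjacent to the parts that $e$ meets. These parts form a clique of size at most $2$. Hence the treewidth stays at most $2$ and the treedepth grows by at most $1$.

\emph{The value.} Let $\kappa$ be the sum of $Kw_e$ over all existential copies $x_e$. Once all copies are set, the appended games use disjoint variables and their payoffs add up, so their values add up too. Let $\pen_\exists$ be the value of $\sum Kw_e\viol_{x_e}$, summed over the existential copies, when the prover minimizes it and the challenger maximizes it. Define $\pen_\forall$ in the same way. The value of $\Phi'$ after the copies are set is
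\[
\textstyle\sum_e w_ef_e+\kappa-\pen_\exists+\pen_\forall .
\]
By Lemma~\ref{lem:audit}~a), a player who sets the copies of each variable equally has penalty $0$. Let $w_x^b$ be the total weight of the constraints $e$ with $x_e=b$. Under the strategy of Lemma~\ref{lem:audit}~b), there is for every $x$ a value $b$ such that all copies with $x_e=b$ have $\E[\viol_{x_e}]\ge\gamma/2$. Therefore each player's penalty is at least $\sum_x\min(w_x^0,w_x^1)$, where $x$ ranges over that player's variables.

Let Max follow an optimal strategy for $\Phi$. He sets all copies of each of his variables equally, and he reads each universal variable as the weighted majority of its copies. Then $\pen_\exists=0$, and the constraints that contain a copy different from this reading weigh at most $\pen_\forall$. So $\val(\Phi')\ge\val(\Phi)+\kappa$. The same argument for Min gives the reverse inequality.
\end{proof}

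\begin{theorem}\label{thm:lower}
There is a constant $k_0$ such that no algorithm $\eps$-approximates all formulas $\Phi$ of primal treewidth at most $k_0$ in time $\tow(o(\log(1/\eps)))\,|\Phi|^{O(1)}$, unless $\mathsf{P}=\mathsf{PSPACE}$. This holds even for unweighted 4CNF formulas without random quantifiers in which every clause contains an existential variable.
\end{theorem}

\begin{proof}
Let $\Phi$ be an instance from Theorem~\ref{thm:cfls} with $N$ variables and $M$ clauses. The partition with a single part is an $(N,1)$-layout. Let $g(s)=(\log s)^c$, and choose a constant $s_0\ge4$ such that $g(s)\le\sqrt{s}$ and $g(g(s))\le\log s$ for all $s\ge s_0$. Apply Lemma~\ref{lem:shrink} until the bound on the size of the parts is at most $s_0$. This takes $O(\log^*N)$ steps and multiplies the number of constraints by at most $N^{1/2}N^{1/4}\cdots\le N$. In polynomial time we thus obtain a simple formula $\Phi'$ of treewidth less than $k_0=3s_0$, treedepth $O(\log^*N)$ and weight $W'\le2^{O(\log^*N)}M$, and we know the difference $\val(\Phi')-\val(\Phi)$. Put $\eps=\eps_0M/(51W')$, so that $\log(1/\eps)=O(\log^*N)$.

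Next we bring $\Phi'$ into the required form. Replace each constraint by the clauses that exclude its falsifying assignments, each with the weight of the constraint. This shifts the payoff by a known constant and leaves total weight at most $8W'$. Let $M'$ be the number of clauses. Round all weights down to multiples of $u=\eps W'/M'$, which changes the value by at most $\eps W'$. Finally, replace a clause $E$ of weight $pu$ by $p$ pairs of unweighted clauses $E\lor y$ and $E\lor\neg y$, with a fresh existential variable $y$ for each pair. Two clauses of a pair are satisfied if $E$ is, and one otherwise. The resulting formula $\Phi''$ has polynomial size and treewidth at most $k_0$, and $u\,W(\Phi'')\le16W'$.

An $\eps$-approximation of $\Phi''$ therefore determines $\val(\Phi)$ up to $17\eps W'=\eps_0M/3$, which solves the problem of Theorem~\ref{thm:cfls}. Since $\tow(o(\log^*N))\le N$ for large $N$, an algorithm as in the statement would do this in polynomial time.
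\end{proof}

The formulas in this proof have treedepth $O(\log^*N)$. So the height $O(D)$ in Theorem~\ref{thm:treedepth} cannot be replaced by $o(D)$ either, unless $\mathsf{P}=\mathsf{PSPACE}$.

We remark that if variables may range over a larger fixed domain, the lower bound holds for weighted constraints of arity at most two on graphs of treewidth $2$, which are planar. For each part $B$ of $\Phi'$, let Max choose at the very end a variable $z_B\in\{0,1\}^B$, and rewrite all constraints in terms of these variables. For each $x\in B$, add the constraint that $z_B$ agrees with $x$, weighted by the total weight of the constraints meeting $B$. Max gains nothing by lying, so the value shifts by a known amount. The weight grows by a constant factor, and the new graph is the quotient graph with pendant vertices attached.

\section{Bounded Alternation}\label{sec:bounded}

In this section the prefix consists of $\ell$ blocks, each existential or universal. This is the setting of~\cite{Chen04,LampisMM18}. Instead of bounding the number of variables of a subgame, we will bound the number of its essentially different positions.

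Fix a finite set $H$. A \emph{$0$-position} is a vector in $\mathbb{R}^H$, and an \emph{$r$-position} is a nonempty finite set of $(r-1)$-positions. Sums and multiples are defined recursively by $p+p'=\{q+q'\mid q\in p,\ q'\in p'\}$ and $wp=\{wq\mid q\in p\}$. The distance $d$ is the maximum norm on $0$-positions and the Hausdorff distance on $r$-positions. By induction, $d(p+p',q+q')\le d(p,q)+d(p',q')$. The \emph{subpositions} of $p$ are $p$ itself and the subpositions of its elements, and $N_s(p)$ is the number of $s$-positions among them. We store every subposition once. A position is \emph{normal} if all its vectors lie in $[0,1]^H$.

We compare sums of positions by means of numerical tests. Given an integer $B$, let $\cT_0$ consist of the tests $T(p)=\pm p(h)$ with $h\in H$. Let $\cT_s$ consist of the tests
\[
T(p)=\pm\max_{q\in p}\frac1B\sum_{i=1}^BT_i(q)\qquad\text{with }T_1,\ldots,T_B\in\cT_{s-1}.
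\]
Tests take values in $[-1,1]$ on normal positions. We count them by their descriptions, so that $B^s\ln(2|H|)\le\ln|\cT_s|\le(B+1)^s\ln(2|H|)$.

We will use a standard consequence of Hoeffding's lemma. Suppose that each of $Z_1,\ldots,Z_n$ has the form $\sum_jw_j(X_j-\E X_j)$ with independent $X_j\in[-1,1]$ and $\sum_jw_j^2\le1/m$. Then
\begin{equation}\label{eq:max}
\E\max_iZ_i\le\sqrt{2\ln(n)/m}.
\end{equation}
For the next two lemmas, fix $r\ge0$, $N\ge2$ and $0<\delta\le1/2$, and put
\[
\theta=\frac{\delta}{2r+1},\qquad B=\Bigl\lceil\frac{2\ln N}{\theta^2}\Bigr\rceil,\qquad m=\Bigl\lceil\frac{2\ln|\cT_r|}{\theta^2}\Bigr\rceil .
\]
In both lemmas, all summands are normal positions in which every set has at most $N$ elements. The first lemma iterates the fact that mixed strategies can be made sparse by sampling~\cite{Althofer94,LiptonY94}.

\begin{lemma}\label{lem:tests}
Let $s\le r$, and let $p_i$ and $p'_j$ be $s$-positions with weights $0\le w_i,w'_j\le1/m$, where $\sum_iw_i\le1$ and $\sum_jw'_j\le1$. If $\sum_iw_iT(p_i)-\sum_jw'_jT(p'_j)\le\beta$ for all $T\in\cT_s$, then
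\[
\textstyle d\bigl(\sum_iw_ip_i,\ \sum_jw'_jp'_j\bigr)\le\beta+2s\theta .
\]
\end{lemma}

\begin{proof}
Tests are closed under negation, so the assumption is symmetric in the two sums. For $s=0$ it is the conclusion. Let $s\ge1$ and choose any elements $q_i\in p_i$. By induction and symmetry, it is enough to find $q'_j\in p'_j$ such that
\[
\textstyle\Delta(T):=\sum_iw_iT(q_i)-\sum_jw'_jT(q'_j)\le\beta+2\theta\qquad\text{for all }T\in\cT_{s-1}.
\]
Let $\mu$ be a distribution on $\cT_{s-1}$, and write $\mu(q)$ for the expectation of $T(q)$ under $\mu$. Draw $T_1,\ldots,T_B$ independently from $\mu$, and let $T^*\in\cT_s$ be the test that they form with the sign $+$. Then $\mu(q_i)\le\E\,T^*(p_i)$, and $\E\,T^*(p'_j)\le\max_{q\in p'_j}\mu(q)+\theta$ by~\eqref{eq:max}. So for every $\mu$ there is a choice of the $q'_j$ for which the average of $\Delta$ under $\mu$ is at most $\beta+\theta$.

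By the minimax theorem, there is a random choice of the $q'_j$ with $\E\,\Delta(T)\le\beta+\theta$ for every $T\in\cT_{s-1}$. These expectations depend only on the marginals, so we may take the $q'_j$ to be independent. Then~\eqref{eq:max} gives $\E\max_T\Delta(T)\le\beta+2\theta$, and some outcome is as required.
\end{proof}

Consider a sum $\sum_iw_ip_i$ with positive weights adding up to $1$. Call an index \emph{light} if $w_i\le1/m$, and let $u$ be the total weight of the light indices. An \emph{$m$-sample} keeps the other summands and replaces the light ones, if there are any, by $m$ light summands of weight $u/m$ each, with repetitions allowed. It has at most $2m$ summands. In a \emph{random} $m$-sample, the $m$ indices are drawn independently with probabilities $w_i/u$.

\begin{lemma}\label{lem:sample}
For a sum of $r$-positions, the expected distance to a random $m$-sample is at most $\delta$. An $m$-sample at distance at most $\delta$ can be found deterministically, spending on each summand time polynomial in its size and in $2^{m^2}$.
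\end{lemma}

\begin{proof}
Let $\beta$ be the largest difference, over $T\in\cT_r$, between the weighted test values of the light summands and of those that replace them. By~\eqref{eq:max} we have $\E\beta\le\theta$, and by Lemma~\ref{lem:tests} the distance is at most $\beta+2r\theta$. This proves the first statement.

For the second, use Carath\'eodory's theorem, implemented by Gaussian elimination one summand at a time. It gives a distribution on at most $|\cT_r|+1\le e^m+1$ light indices under which all tests have the same averages as before. Sampling from it still gives $\E\beta\le\theta$. So we find a sample with $\beta\le\theta$ by trying all $m$-tuples of these indices.
\end{proof}

The next lemma uses sampling to bound the size of a net, in the manner of Dudley~\cite{Dudley78}. The point is that $m_r$ depends only on the levels below $r$.

\begin{lemma}\label{lem:compress}
Let $b_0,\ldots,b_{\ell-1}\ge1$, and let the $p_i$ be normal $\ell$-positions with $N_r(p_i)\le2^{b_r}$ for all $r<\ell$, with positive weights $w_i$ adding up to $1$. For $r\le\ell$, let $m_r$ be the number $m$ for the parameters $r$, $\delta$ and $N=2^{\max(1,b_0,\ldots,b_{r-1})}$. In time $2^{O(m_\ell^2)}$ per summand one can compute a normal position $\hat p$ with $d(\hat p,\sum_iw_ip_i)\le5\ell\delta$ and $N_r(\hat p)\le2^{3m_rb_r}$ for all $r<\ell$.
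\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample} we may assume, at a cost of $\delta$, that there are at most $2m_\ell$ summands. All $b_r$ are at most $m_\ell$. So within the time bound we can compute the sum $p$ and all distances between its subpositions. For each $r<\ell$, choose greedily a maximal set $S_r$ of $r$-subpositions of $p$ with pairwise distances greater than $4\delta$.

We bound $|S_r|$. Write each of its members as $\sum_iw_iq_i$, where $q_i$ is an $r$-subposition of $p_i$. Draw the indices of a random $m_r$-sample once, and use them for all members. By Lemma~\ref{lem:sample} and Markov's inequality, each member is within $2\delta$ of its sample with probability at least $1/2$. So for some choice of indices this holds for half of the members. The samples of these members are pairwise distinct, and each is determined by at most $2m_r$ subpositions $q_i$. Hence $|S_r|\le2\cdot2^{2m_rb_r}\le2^{3m_rb_r}$.

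For an $r$-subposition $q$ with $r<\ell$, let $\pi(q)\in S_r$ be within distance $4\delta$ of $q$. Put $\hat z=z$ for $z\in S_0$, and $\hat z=\{\widehat{\pi(q)}\mid q\in z\}$ for $z\in S_r$ with $r\ge1$ and for $z=p$. By induction, $d(z,\hat z)\le4r\delta$ on level $r$, and $N_r(\hat p)\le|S_r|$.
\end{proof}

\begin{theorem}\label{thm:bounded}
There is an algorithm that, given $\eps$ and a formula $\Phi$ of primal treewidth $k$ whose prefix consists of $\ell$ existential and universal blocks, computes $\val(\Phi)$ up to an additive error $\eps W$ in time $2^{2^{(\ell k/\eps)^{O(\ell k)}}}|\Phi|$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:depth}. For a node $v$, let $H_v$ be the set of assignments to its proper ancestors. We describe $\Phi_v$ by an $\ell$-position $p_v$ over $H_v$. Its elements correspond to the assignments to those variables of the first block that lie in the subtree of $v$. Their elements correspond in the same way to the second block, and so on. The vectors at the bottom list the payoff of $\Phi_v$ for all members of $H_v$. At the root, $|H_v|=1$, and taking maxima and minima according to the blocks gives the value of the formula. This evaluation is $1$-Lipschitz with respect to $d$.

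The position $p_v$ is obtained in two steps. First, over $H=H_v\times\{0,1\}$, add up the positions of the children of $v$ and one further position. The latter is the payoff vector of the constraints whose deepest variable is $v$, enclosed in $\ell$ singleton sets. Second, if $v$ belongs to block $j$, replace every $(\ell-j+1)$-subposition $p$ by $\{q|_b\mid q\in p,\ b\in\{0,1\}\}$, where $q|_b$ restricts all vectors to $v=b$. The second step commutes with scaling, does not increase distances, and at most doubles each $N_r$.

Let $\delta=\eps/(10\ell D)$. For all nodes with $W_v>0$, from the leaves upwards, we compute a normal position that approximates $p_v/W_v$. We do the first step with Lemma~\ref{lem:compress} and the second step exactly. After scaling back, the node $v$ adds an error of at most $5\ell\delta W_v$. By~\eqref{eq:sum}, the error at the root is at most $\eps W/2$.

It remains to bound the sizes. We start with $b_r=1$, and each of the $D$ levels of the tree multiplies $b_r$ by at most $4m_r$. Let $a_r$ be the logarithm of the final value of $b_r$, and let $\Lambda=\log(\ell D/\eps)$. Since $|H|\le2^D$, at every level and for all $r\le\ell$ we have
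\[
\log m_r=O\bigl(\ell\,(\Lambda+\max(0,a_0,\ldots,a_{r-1}))\bigr).
\]
Thus $a_r=O\bigl(\ell D\,(\Lambda+\max(0,a_0,\ldots,a_{r-1}))\bigr)$, and induction on $r$ gives $\log m_\ell\le(2\ell D)^{O(\ell)}\Lambda$. With $D=(k/\eps)^{O(k)}$, this is $(\ell k/\eps)^{O(\ell k)}$. The algorithm spends time $2^{O(m_\ell^2)}$ per node and per constraint, which proves the theorem.
\end{proof}

\section{Conclusion}

For exact evaluation of QBF on bounded treewidth, the height of the tower in the runtime is the number of quantifier blocks. We have seen that additive approximation behaves differently. With a fixed number of existential and universal blocks, height three suffices. With an arbitrary prefix, there is still a linear time scheme, and the height is governed by the precision. Max-QBF can thus serve as a target for reductions in the way proposed in~\cite{LampisMM18}, now also for problems with many rounds, provided that the reduction keeps the treewidth bounded and the total weight within a constant factor of the quantity to be estimated. This condition excludes hard constraints in general, so our results do not speed up the decision problems of~\cite{LampisMM18}.

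Three questions remain open. For fixed treewidth, there is a gap between our lower bound of order $\log(1/\eps)$ and our upper bound $\poly(1/\eps)$ on the height of the tower. For fixed $\eps$ and arbitrary prefixes, we do not know whether the dependence on the treewidth can be made elementary. Finally, we do not cover formulas of bounded incidence treewidth with long clauses, because cutting a long clause into short ones multiplies its weight by its length.

\appendix

\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}

Give every variable the total weight of the constraints that contain it. Constraints have arity at most $k+1$, so these weights add up to at most $(k+1)W$. Compute a tree decomposition of width $k$ in time $2^{O(k^3)}|\Phi|$~\cite{Bodlaender96} and turn all bags into cliques. This gives a chordal supergraph of the primal graph with clique number at most $k+1$. Let $a=\lceil2k(k+1)/\eps\rceil$.

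We prove the following by induction on $j$. In a weighted chordal graph $G$ with clique number at most $j+1$, one can find a set $S$ carrying at most a fraction $j/a$ of the weight, and an elimination forest of $G-S$ of depth at most $a^j$ in which every tree lies within one component of $G$. For $j=k$, deleting the constraints that meet $S$ then proves the proposition.

We treat the components separately. For $j=0$ they are single vertices. For $j\ge1$, order the vertices of a component so that the earlier neighbors of every vertex form a clique. Let $L_0,L_1,\ldots$ be the layers of a breadth-first search from the first vertex. We use two facts about layers with $i\ge1$~\cite[Observation~7 and Lemma~8]{DvorakS20}:
\begin{itemize}
\item the neighbors in $L_{i-1}$ of a vertex of $L_i$ come before that vertex in the order, and
\item the neighbors in $L_{i-1}$ of a component of $G[L_i]$ form a clique.
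\end{itemize}
Apply the first fact to the last vertex of a clique in $L_i$. It shows that the clique can be extended by a vertex of $L_{i-1}$. So every layer has clique number at most $j$.

Group the layers by their index modulo $a$, and put the lightest group into $S$. Apply the induction hypothesis to every other layer, and add the resulting sets to $S$. In total, $S$ carries at most a fraction $1/a+(j-1)/a$ of the weight. Now consider a tree in the forest of a layer $L_i$. By the second fact, its neighbors in $L_{i-1}\setminus S$ form a clique, so they lie on one branch of the forest of $L_{i-1}$. If there are any, attach the root of the tree to the deepest of them. The result is an elimination forest of $G-S$. Each of its branches meets fewer than $a$ layers, so its depth is at most $a\cdot a^{j-1}$. Each of the $k$ levels of the recursion takes time linear in the size of $G$. \qed

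\end{document}
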